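\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\tR}{\widetilde{\mathbf{R}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\tC}{\widetilde{\mathbf{C}}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
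\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}
\title{\bf\Large A Converse to Slepian's Inequality: Stochastic Orderings that Force Elliptical Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\large\bf Abstract}\ \ Let $n\ge3$, and for each positive definite $n\times n$ correlation matrix $\R$ let $\X^{\R}$ be a centered random vector with covariance matrix $\R$. We prove that if this family obeys Slepian's inequality, then all its marginals of dimension at most $n-1$ are elliptical, with one common generator. No continuity, symmetry or higher moments are assumed. If the inequality holds only near the all-ones matrix, the conclusion holds in a smaller neighbourhood. The dimension $n-1$ is best possible: the vectors themselves need not be elliptical, and the generator need not exist in dimension $n$. As an application, a family of $n$-copulas that attains every positive definite correlation matrix as its Spearman matrix, and increases pointwise with it, exists if and only if $n\le3$.

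\section{Introduction}

Slepian (1962) showed that the orthant probabilities of a normal vector with fixed marginals increase with its correlations. Das Gupta et al. (1972) carried the inequality over to elliptical distributions; see also Joag-Dev et al. (1983). The stronger comparison in the supermodular order appears in Block and Sampson (1988) and, for normal vectors, in M\"uller and Scarsini (2000) and M\"uller (2001). Yin (2019) derived it, together with criteria for many other orders, from a single identity for elliptical vectors with a common generator.

The generator is absent from Yin's criteria for the supermodular and orthant orders. Once it is fixed, the entries of the dispersion matrix decide the comparison. Since the generator does not matter, one may ask whether ellipticity does. \emph{Which families of distributions, one for each correlation matrix, obey Slepian's inequality?}

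We have not found this question in the literature. Three lines of work are related to it. Samorodnitsky and Taqqu (1994) obtained Slepian inequalities for infinitely divisible vectors, under conditions on the L\'evy measures. Vershik (1964) and Chamberlain (1983) characterized elliptical distributions by requiring the law of every linear combination to be determined by its mean and variance. Slepian's inequality imposes no such equality, and it involves only the coordinate directions. The closest work asks whether all correlation matrices can be attained with prescribed marginals, without any ordering. For uniform marginals this is possible when $n\le9$ (Devroye and Letac (2015)) and impossible when $n\ge12$ (Wang et al. (2019)). The remaining dimensions were settled by Wang and Zhang (2026); see also Phillips (2026). From this work we borrow the use of singular matrices to force linear relations among the coordinates.

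Our main result is that a centered family in dimension $n\ge3$, whose covariance matrices run through all positive definite correlation matrices, can obey Slepian's inequality only if all its proper marginals are elliptical with a common generator. The full distribution need not be elliptical, in any dimension. The main difficulty is that two vectors of dimension three or more can be strictly ordered in an orthant order and yet have the same covariances. It is therefore not clear that the law of a subvector depends only on its own correlations. We overcome this with a rigidity lemma for increasing maps on correlation matrices, applied to covariances of regression residuals on an orthant.

Section 2 collects definitions and lemmas. Section 3 contains the converse, a local version, the sharpness construction, and a version for the supermodular order without second moments. Section 4 treats normal scale mixtures and prescribed marginals. The rigidity lemma is proved in the Appendix.

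\section{Preliminaries}

Vectors and matrices are printed in bold, a prime denotes transposition, and $\bb e_i$ is the $i$th unit vector. For $S\subset[n]=\{1,\dots,n\}$, the corresponding subvector and principal submatrix are $\bx_S$ and $\R_S$. A marginal is \emph{proper} if $S\ne[n]$. The signs $\le$ and $<$ are read entry by entry, while $\bA\preceq\bB$ says that $\bB-\bA$ is positive semidefinite. We write $\cC_n$ for the set of positive definite $n\times n$ correlation matrices. It is an open convex subset of $\mathbb R^{n(n-1)/2}$.

\subsection{Stochastic orders}

We use the conventions of Yin (2019).
\begin{itemize}
\item $\X\le_{lo}\Y$ if $P(\X\le\bx)\le P(\Y\le\bx)$ for all $\bx$.
\item $\X\le_{uo}\Y$ if $P(\X>\bx)\le P(\Y>\bx)$ for all $\bx$.
\item $\X\le_{sm}\Y$ if $Ef(\X)\le Ef(\Y)$ for all supermodular $f$ for which the expectations exist.
\end{itemize}
A smooth $f$ is supermodular when $\partial_i\partial_jf\ge0$ for all $i\ne j$. The three orders pass to subvectors. The last implies the other two, and it forces equal univariate marginals. To verify it, bounded continuous supermodular functions suffice (M\"uller and Scarsini (2000)). By convolution, so do bounded smooth ones with bounded derivatives.

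The next lemma is a conditional form of Hoeffding's identity. Using that identity to turn an ordering into an equality goes back to Lehmann (1966); see also Jogdeo (1968).

\begin{lemma}\label{hoef}
Let $(\bb W,U,V)\le_{lo}(\widetilde{\bb W},\widetilde U,\widetilde V)$ be square integrable, with distribution functions $F$ and $\widetilde F$. The vectors $\bb W,\widetilde{\bb W}$ may be absent. Suppose that $(\bb W,U)\eqd(\widetilde{\bb W},\widetilde U)$ and $(\bb W,V)\eqd(\widetilde{\bb W},\widetilde V)$. Then for every $\by$,
\begin{equation}\label{hoefeq}
E[\widetilde U\widetilde V1_{\{\widetilde{\bb W}\le\by\}}]-E[UV1_{\{\bb W\le\by\}}]
=\iint(\widetilde F-F)(\by,u,v)\,du\,dv\ge0 .
\end{equation}
If the left side vanishes for every $\by$, then $F=\widetilde F$.
\end{lemma}

\begin{proof}
The events $\{\bb W\le\by\}$ and $\{\widetilde{\bb W}\le\by\}$ have the same probability. If it is zero, both sides vanish. Otherwise the conditional laws of $(U,V)$ and $(\widetilde U,\widetilde V)$ on these events have the same marginals, and Hoeffding's identity gives \eqref{hoefeq}. The last assertion holds because $\widetilde F-F$ is nonnegative and right continuous.
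\end{proof}

\subsection{Elliptical distributions and correlation models}

We write $\X\sim E_k(\bb0,\boldsymbol\Sigma,\phi)$ if the $k$-dimensional vector $\X$ has characteristic function $\phi(\bt'\boldsymbol\Sigma\bt)$. The class $\Psi_k$ consists of the functions $\phi$ for which $\phi(|\bt|^2)$ is a characteristic function on $\mathbb R^k$. These classes decrease with $k$. Their intersection consists of the functions $\phi(u)=Ee^{-uW^2/2}$, where $W\ge0$ is a random variable (Schoenberg (1938)). The result whose converse we seek is the following.

\begin{lemma}[Block and Sampson (1988); Yin (2019), Theorem 3.4]\label{direct}
Let $\X\sim E_k(\bb0,\R,\phi)$ and $\Y\sim E_k(\bb0,\tR,\phi)$, where $\R\le\tR$ in $\cC_k$. Then $\X\le_{sm}\Y$.
\end{lemma}

\begin{definition}
A \emph{correlation model} on $\cD\subset\cC_n$ is a family $(\X^{\R})_{\R\in\cD}$ of random vectors with $E\X^{\R}=\bb0$ and $\operatorname{Cov}(\X^{\R})=\R$. It \emph{obeys Slepian's inequality} if $\X^{\R}\le_{lo}\X^{\tR}$ whenever $\R\le\tR$ in $\cD$.
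\end{definition}

Nothing is assumed about how the law of $\X^{\R}$, or of any of its marginals, depends on $\R$.

\subsection{A rigidity lemma for correlation matrices}

We begin with two elementary facts.

\begin{lemma}\label{chain}
Let $\Lambda$ be a map on an open convex subset of $\mathbb R^d$ such that $\Lambda(\bx)=\Lambda(\by)$ whenever $\bx\le\by$. Then $\Lambda$ is constant.
\end{lemma}

\begin{proof}
If $\by$ is close to $\bx$, their entrywise maximum lies in the domain. Hence $\Lambda$ is locally constant.
\end{proof}

\begin{lemma}\label{pareto}
Let $\bA$ be positive definite and $\bw'\bA^{-1}\bw<1$. There is a vector $\ba>\bb0$ with $\ba'\bA\ba=1$ and $\bA\ba\ge\bw$.
\end{lemma}

\begin{proof}
Maximize $\prod_i(u_i-w_i)$ over the compact set $\{\bu\ge\bw:\bu'\bA^{-1}\bu\le1\}$. At a maximizer, $\bu>\bw$ and $\bu'\bA^{-1}\bu=1$. The gradient of the product has positive entries there, and it is a positive multiple of the outer normal $\bA^{-1}\bu$. Take $\ba=\bA^{-1}\bu$.
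\end{proof}

The following lemma is the key to the paper.

\begin{lemma}\label{rigid}
Let $N\ge3$, and let $\bK$ map $\cC_N$ into the symmetric $N\times N$ matrices. Suppose that
\begin{itemize}
\item[(a)] the diagonal of $\bK(\bC)$ does not depend on $\bC$;
\item[(b)] $\bb O\preceq\bK(\bC)\preceq\bC$;
\item[(c)] $\bC\le\tC$ implies $\bK(\bC)\le\bK(\tC)$.
\end{itemize}
Then there is a constant $\kappa$ such that $\bK(\bC)=\kappa\bC$ for all $\bC\in\cC_N$.
\end{lemma}

The proof is given in the Appendix.

\section{Main results}

Our first result is a converse to Theorems 3.4 and 4.1 of Yin (2019).

\begin{theorem}\label{main}
Let $(\X^{\R})$ be a correlation model on $\cC_n$, and let $2\le m\le n-1$. The following are equivalent, where $S$ ranges over all subsets of $[n]$ of size $m$.
\begin{itemize}
\item[(1)] $\X^{\R}_S\le_{lo}\X^{\tR}_S$ whenever $\R\le\tR$.
\item[(2)] $\X^{\R}_S\le_{uo}\X^{\tR}_S$ whenever $\R\le\tR$.
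\item[(3)] $\X^{\R}_S\le_{sm}\X^{\tR}_S$ whenever $\R\le\tR$.
\item[(4)] There is $\phi\in\Psi_m$ such that $\X^{\R}_S\sim E_m(\bb0,\R_S,\phi)$ for all $\R$ and $S$.
\end{itemize}
In particular, if $n\ge3$ and the model obeys Slepian's inequality, then all its proper marginals are elliptical with a common generator.
\end{theorem}

\begin{proof}
Lemma \ref{direct} gives (4)$\Rightarrow$(3), and (3) implies (1) and (2). If the model satisfies (2), then $(-\X^{\R})$ satisfies (1). So only (1)$\Rightarrow$(4) remains. For later use we work on the open convex set
\[
\cD_\rho=\{\R\in\cC_n:\ r_{1j}>\rho\ \text{ for }j=2,\dots,n\},\qquad -1\le\rho<1 .
\]

\noindent\textbf{Claim.} \emph{If a correlation model on $\cD_\rho$ satisfies (1), there is $\phi$ such that $\X^{\R}_S\sim E_{|S|}(\bb0,\R_S,\phi)$ for all $\R\in\cD_\rho$ and all $S\ni1$ with $|S|\le m$.}

\smallskip
Since $\cD_{-1}=\cC_n$, statement (4) follows by applying the Claim with each index in the role of $1$. The generators so obtained agree, because the Claim shows that all coordinates have the same law.

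\medskip
\noindent\emph{Step 1: marginals of dimension one and two.}
If $\R\le\tR$, then $X_i^{\R}$ and $X_i^{\tR}$ have ordered distribution functions and equal means, so they have the same law. By Lemma \ref{chain}, the law of $X_i^{\R}$ does not depend on $\R$.

If moreover $r_{ij}=\tilde r_{ij}$, the $(i,j)$ marginals coincide by Lemma \ref{hoef}. Lemma \ref{chain}, applied to the section $\{r_{ij}=r\}$ of $\cD_\rho$, shows that the law of $(X_i^{\R},X_j^{\R})$ depends only on $r=r_{ij}$. Call it $\mu_{ij}(r)$. It is defined at least for $\rho<r<1$. Indeed, put $r$ in the off-diagonal positions of row and column $j$, and a common value close to $1$ in the other off-diagonal positions; the resulting matrix lies in $\cD_\rho$.

For $\tilde r$ near $r$, the values $r$ and $\tilde r$ occur in two matrices that differ only in this entry. By \eqref{hoefeq}, the distribution functions of $\mu_{ij}(r)$ and $\mu_{ij}(\tilde r)$ are then at $L^1$ distance $|r-\tilde r|$. Together with tightness, this shows that $\mu_{ij}$ is weakly continuous.

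\medskip
\noindent\emph{Step 2: the Claim for $|S|=2$.}
We may take $S=\{1,2\}$. Let $\mathcal V$ be the open set of triples $v=(\bv_1,\bv_2,\bv_3)$ of unit vectors in $\mathbb R^2$ whose pairwise inner products lie in $(\rho,1)$. Given $v\in\mathcal V$, put $\bv_i=\bv_1$ for $i>3$ and $\bB=(\bv_i'\bv_j)$. For $t<1$ close to $1$, the matrix $t\bB+(1-t)\bI$ belongs to $\cD_\rho$. Take a weak limit point, as $t\uparrow1$, of the first three coordinates of the corresponding vectors.

By Step 1 this limit has bivariate marginals $\mu_{ij}(\bv_i'\bv_j)$. So it is centered, has covariance matrix $\bB_{[3]}$, and lies almost surely in the range of that matrix. As in Wang et al. (2019, Theorem 2.2), it can be written as $(\bv_1'\Z,\bv_2'\Z,\bv_3'\Z)$ with a planar random vector $\Z$. Thus
\begin{equation}\label{three}
(\bv_i'\Z,\bv_j'\Z)\sim\mu_{ij}(\bv_i'\bv_j),\qquad1\le i<j\le3 .
\end{equation}
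Any two of the three vectors form a basis, so any one relation in \eqref{three} determines the law $\nu_v$ of $\Z$. Therefore $\nu_v$ does not change when a single vector is moved, and $v\mapsto\nu_v$ is locally constant on $\mathcal V$.

By \eqref{three}, rotating all three vectors rotates $\nu_v$. Hence $\nu_v$ is invariant under small rotations, and so under all rotations. Its characteristic function is $\phi(|\bt|^2)$, where $\phi(u^2)=E\exp(iuX_1^{\R})$. Every $r\in(\rho,1)$ equals $\bv_1'\bv_2$ for some $v\in\mathcal V$, since $\bv_3$ may be taken to bisect the angle. This proves the Claim for $|S|=2$.

\medskip
\noindent\emph{Step 3: covariances of residuals on an orthant.}
Let $3\le k\le m$ and assume the Claim for sets of size $k-1$. Fix $\R^0\in\cD_\rho$ and a set $S=T\cup\{p,q\}$ of size $k$, where $|T|=k-2$ and $1\in T$. The set $L=[n]\setminus T$ has $N=n-k+2\ge3$ elements. This is where $m\le n-1$ is used. For $i\in L$ define
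\[
\bbeta_i=(\R^0_T)^{-1}(r^0_{ji})_{j\in T},\qquad s_i=(1-\bbeta_i'\R^0_T\bbeta_i)^{1/2}>0 .
\]
For $\bC\in\cC_N$, indexed by $L$, let $\R(\bC)$ agree with $\R^0$ in the rows and columns in $T$, and let
\[
r_{ij}(\bC)=\bbeta_i'\R^0_T\bbeta_j+s_is_jc_{ij},\qquad i,j\in L .
\]
The Schur complement of $\R^0_T$ in $\R(\bC)$ is $(s_is_jc_{ij})$, and the first row is unchanged. So $\R(\bC)\in\cD_\rho$. The map $\bC\mapsto\R(\bC)$ is increasing, and $\R^0=\R(\bC^0)$ for some $\bC^0\in\cC_N$.

Write $\X=\X^{\R(\bC)}$ and $Z_i=(X_i-\bbeta_i'\X_T)/s_i$. Then $\Z=(Z_i)_{i\in L}$ has covariance matrix $\bC$. By the induction hypothesis,
\begin{equation}\label{ind}
(\X_T,Z_i)\sim E_{k-1}(\bb0,\R^0_T\oplus1,\phi)\qquad\text{for all }i\in L\text{ and all }\bC .
\end{equation}
For $\by\in\mathbb R^T$ put
\[
\bK_{\by}(\bC)=E\big[\Z\Z'1_{\{\X_T\le\by\}}\big].
\]
This map satisfies condition (a) of Lemma \ref{rigid} by \eqref{ind}, and it clearly satisfies (b).

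To check (c), let $i\ne j$. The difference $s_is_jZ_iZ_j-X_iX_j$ is a function of $(\X_T,Z_i)$ plus a function of $(\X_T,Z_j)$. By \eqref{ind}, its integral over $\{\X_T\le\by\}$ does not depend on $\bC$. For $\bC\le\tC$, Lemma \ref{hoef} therefore gives
\begin{equation}\label{diff}
s_is_j\big(\bK_{\by}(\tC)-\bK_{\by}(\bC)\big)_{ij}=\iint(\widetilde F-F)(\by,u,v)\,du\,dv\ge0,
\end{equation}
where $F$ and $\widetilde F$ are the distribution functions of $(\X_T,X_i,X_j)$ at $\bC$ and $\tC$. So (c) holds, and Lemma \ref{rigid} yields
\[
\bK_{\by}(\bC)=\kappa(\by)\,\bC .
\]
If $\bC\le\tC$ and $c_{pq}=\tilde c_{pq}$, the left side of \eqref{diff} with $(i,j)=(p,q)$ now vanishes for every $\by$. Hence $\X_S$ has the same law at $\bC$ and $\tC$. By Lemma \ref{chain}, the law of $\X_S$ is constant on the section $\{c_{pq}=c^0_{pq}\}$ of $\cC_N$.

\medskip
\noindent\emph{Step 4: identification of the law.}
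Choose unit vectors $\bu_p,\bu_q\in\mathbb R^2$ with $\bu_p'\bu_q=c^0_{pq}$. Let $a,b$ be any real numbers with $|a\bu_p+b\bu_q|=1$. Put $\bu_l=a\bu_p+b\bu_q$ for all $l\in L\setminus\{p,q\}$, and fix one such $l$. The matrices
\[
\bC_t=(1-t)\bC^0+t(\bu_i'\bu_j)_{i,j\in L},\qquad0\le t<1,
\]
lie in the section above. Along them $E(aZ_p+bZ_q-Z_l)^2\to0$ as $t\uparrow1$. Neither the law of $(\X_T,aZ_p+bZ_q)$ nor that of $(\X_T,Z_l)$ depends on $t$, so the two laws are equal. By \eqref{ind}, at $\bC^0$ we have
\[
E\exp\big(i\bt'\X_T+i\lambda(aZ_p+bZ_q)\big)=\phi(\bt'\R^0_T\bt+\lambda^2)
\]
for all $\bt$ and $\lambda$. Every linear form in $\X_S$ is of this type, and $\bt'\R^0_T\bt+\lambda^2$ is its variance. Thus $\X^{\R^0}_S\sim E_k(\bb0,\R^0_S,\phi)$, which completes the induction.
\end{proof}

Many dependence models allow only positive correlations. The next result covers these, and even models defined only for correlations close to $1$.

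\begin{theorem}\label{local}
Let $n\ge3$, $-1\le\rho<1$ and $\rho^*=\sqrt{(1+\rho)/2}$. Suppose that a correlation model on $\{\R\in\cC_n:\text{all }r_{ij}>\rho\}$ obeys Slepian's inequality. Then there is $\phi\in\Psi_{n-1}$ such that $\X^{\R}_S\sim E_{|S|}(\bb0,\R_S,\phi)$ for every proper $S$ and every $\R$ with all $r_{ij}>\rho^*$.
\end{theorem}

\begin{proof}
We have $\arccos\rho=2\arccos\rho^*$. By the triangle inequality for angles, $\cD_{\rho^*}$ is contained in the domain of the model. Apply the Claim on $\cD_{\rho^*}$ with $m=n-1$, and repeat with each index in the role of $1$. As before, the generators agree.
\end{proof}

Example \ref{exloc} shows that $\rho^*$ cannot in general be replaced by $\rho$. We next show that Theorem \ref{main} fails for $m=n$, even for the supermodular order.

\begin{theorem}\label{sharp}
For every $n\ge3$ there is a correlation model on $\cC_n$ such that $\X^{\R}\le_{sm}\X^{\tR}$ whenever $\R\le\tR$, but no $\X^{\R}$ is elliptical. It can be chosen so that all proper marginals are normal. It can also be chosen so that their generator belongs to $\Psi_{n-1}\setminus\Psi_n$.
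\end{theorem}

\begin{proof}
Write $\R^{-1}=(\omega_{ij})$ and $s_k=\omega_{kk}^{-1/2}$. For constants $\varepsilon>0$ and $0\le b\le3/2$ to be chosen, put $a=2^{-n/2}b<1$ and
\begin{equation}\label{chi}
\chi_{\R}(\bt)=\frac1{1-a}\Big[e^{-\bt'\R\bt/2}-ae^{-\bt'\R\bt/4}+\varepsilon e^{-\bt'\R\bt/4}\prod_{k=1}^n(s_kt_k)^2\Big].
\end{equation}
With $\btau=\R^{1/2}\bt$ we have $s_kt_k=\bw_k'\btau$, where $\bw_k=s_k\R^{-1/2}\bb e_k$ is a unit vector. This makes the estimates below uniform in $\R$.

Let $\gamma$ be the standard normal density on $\mathbb R^n$. Then $e^{-|\btau|^2/4}$ is the Fourier transform of $2^{n/2}e^{-|\bx|^2/2}\gamma(\bx)$. Multiplying it by $2n$ or $2n-2$ factors $\bw'\btau$ with $|\bw|=1$ amounts, up to sign, to taking as many directional derivatives. The resulting functions are bounded in absolute value by $M\gamma$, with $M$ depending only on $n$.

\emph{Positivity.} Let $q$ be the function whose Fourier transform is $e^{-|\btau|^2/4}\prod_k(\bw_k'\btau)^2$. Then $\chi_{\R}$ is the Fourier transform of the image under $\R^{1/2}$ of the signed density
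\begin{equation}\label{dens}
(1-a)^{-1}\big[(1-be^{-|\bx|^2/2})\gamma(\bx)+\varepsilon q(\bx)\big].
\end{equation}
Fourier inversion gives $q(\bb0)>0$ for all unit vectors $\bw_1,\dots,\bw_n$. By continuity and compactness there are $c,\delta>0$, depending only on $n$, with $q\ge c\gamma$ on $\{|\bx|\le\delta\}$. Put $\eta_0=(1-e^{-\delta^2/2})/2$, and choose $\varepsilon$ so that
\[
\varepsilon M\le\eta_0,\qquad\varepsilon M(2n+1)\le1/4 .
\]
For $b=1$, the bracket in \eqref{dens} is everywhere at least $\eta\gamma$, where $\eta=\min(\varepsilon c,\eta_0)\le1/2$. So \eqref{dens} is a probability density whenever $0\le b\le1+\eta$. Let $P_{\R}$ be the law with characteristic function $\chi_{\R}$.

\emph{Monotonicity.} For $i<j$ we have $\partial\log s_k^2/\partial r_{ij}=2\omega_{ki}\omega_{kj}/\omega_{kk}$. Since $\R^{-1}$ is positive definite, this is at most $2/(s_is_j)$ in absolute value. Hence $d_{ij}=s_is_j\sum_k\partial\log s_k^2/\partial r_{ij}$ satisfies $|d_{ij}|\le2n$. Differentiating \eqref{chi} gives
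\begin{align*}
\frac{\partial\chi_{\R}}{\partial r_{ij}}=-\frac{t_it_j}{1-a}\Big[&e^{-\bt'\R\bt/2}-\frac a2e^{-\bt'\R\bt/4}+\frac\varepsilon2e^{-\bt'\R\bt/4}\prod_k(s_kt_k)^2\\
&-\varepsilon d_{ij}e^{-\bt'\R\bt/4}(s_it_i)(s_jt_j)\prod_{k\ne i,j}(s_kt_k)^2\Big].
\end{align*}
The bracket is the Fourier transform of the image under $\R^{1/2}$ of a density that is at least
\[
\big(1-b/2-\varepsilon M(2n+1)\big)\gamma\ge0 .
\]
Thus $\partial\chi_{\R}/\partial r_{ij}$ is $-t_it_j$ times the Fourier transform of a nonnegative measure $\Gamma^{ij}_{\R}$ of constant mass. Integrating along $\R_\lambda=(1-\lambda)\R+\lambda\tR$, we obtain
\begin{equation}\label{identity}
\int f\,dP_{\tR}-\int f\,dP_{\R}=\sum_{i<j}(\tilde r_{ij}-r_{ij})\int_0^1\!\!\int\partial_i\partial_jf\,d\Gamma^{ij}_{\R_\lambda}\,d\lambda .
\end{equation}
This holds for smooth $f$ with compact support and, by a cutoff, for bounded smooth $f$ with bounded derivatives. The supermodular ordering follows.

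\emph{Marginals.} The product in \eqref{chi} vanishes if some $t_k=0$. So the proper marginals are elliptical with generator $\phi(u)=(e^{-u/2}-ae^{-u/4})/(1-a)$. The covariance matrix is $\frac{1-a/2}{1-a}\R$, and a fixed rescaling gives a correlation model.

If $P_{\R}$ were elliptical, $\chi_{\R}$ would be a function of $\bt'\R\bt$. Its values on a coordinate axis would force $\chi_{\R}(\bt)=\phi(\bt'\R\bt)$, contrary to $\varepsilon>0$. For $b=0$ the proper marginals are normal. For $b=1+\eta$ the inverse Fourier transform of $\phi(|\btau|^2)$ on $\mathbb R^n$ is negative at the origin, so $\phi\notin\Psi_n$.
\end{proof}

\begin{remark}
Formula \eqref{identity} is modelled on the identity of Plackett (1954) and on Lemma 2.5 of Yin (2019). In those identities one measure serves all pairs $(i,j)$. Here the measure depends on the pair.
\end{remark}

\begin{remark}
In high dimension the remaining freedom has little effect on the distribution function. If two laws have the same proper marginals, their difference gives masses $\pm g$ to the $2^n$ orthants at any point, half of each sign. Hence $|g|\le2^{1-n}$. So when (4) holds with $m=n-1$ and $\phi\in\Psi_n$, the distribution function of $\X^{\R}$ is uniformly within $2^{1-n}$ of that of $E_n(\bb0,\R,\phi)$.
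\end{remark}

For the supermodular order, $\R$ need not be a covariance matrix. It is enough that it detects linear degeneracy. The hypotheses below hold for every centered elliptical family with a finite mean, including Student and stable families of infinite variance.

\begin{theorem}\label{mean}
Let $n\ge3$, and let $(\X^{\R})_{\R\in\cC_n}$ be integrable random vectors such that
\begin{itemize}
\item[(i)] $\X^{\R}\le_{sm}\X^{\tR}$ whenever $\R\le\tR$;
\item[(ii)] for each $\bz\in\mathbb R^n$, $\bz'\X^{\R_k}\to0$ in probability whenever $\bz'\R_k\bz\to0$.
\end{itemize}
Then there is $\phi\in\Psi_{n-1}$ with $\X^{\R}_S\sim E_{|S|}(\bb0,\R_S,\phi)$ for all $\R$ and all proper $S$.
\end{theorem}

\begin{proof}
By (i) and Lemma \ref{chain}, the law of each coordinate does not depend on $\R$. Let $\xi$ have the law of the last coordinate, and put $h(x)=\sqrt{1+x^2}$. For integrable vectors and $\ba>\bb0$,
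\begin{equation}\label{strict}
\Y\le_{sm}\widetilde\Y\ \text{ and }\ Eh(\ba'\Y)=Eh(\ba'\widetilde\Y)\quad\Longrightarrow\quad\Y\eqd\widetilde\Y .
\end{equation}
Indeed, if $g$ is smooth with compact support, then both functions $c\,h(\ba'\bx)\pm g(\bx)$ are supermodular for large $c$.

Fix $\bA\in\cC_{n-1}$ and let $\mathcal E=\{\bw:\bw'\bA^{-1}\bw<1\}$. For $\bw\in\mathcal E$, let $\Y_{\bw}$ consist of the first $n-1$ coordinates of $\X^{\R}$, where $\R=\left(\begin{smallmatrix}\bA&\bw\\ \bw'&1\end{smallmatrix}\right)$. If $\ba'\bA\ba=1$, then (ii) with $\bz=(\ba',-1)'$ shows that
\begin{equation}\label{limit}
\ba'\Y_{\bw}\to\xi\ \text{ in law as }\bw\to\bA\ba .
\end{equation}
The fixed marginals give uniform integrability, and $h$ is even. So $H_{\ba}(\bw)=Eh(\ba'\Y_{\bw})$ tends to $Eh(\xi)$ as $\bw\to\pm\bA\ba$. When $\ba>\bb0$, the function $H_{\ba}$ is increasing by (i).

Let $\mathcal U=\{\bw\in\mathcal E:\Y_{\bw}\eqd\Y_{-\bw}\eqd\Y_{\bb0}\}$. Suppose that $\bw\in\mathcal U$ and $\bw\le\bu\in\mathcal E$. By Lemma \ref{pareto}, choose $\ba>\bb0$ with $\ba'\bA\ba=1$ and $\bA\ba\ge\bu$. Following the segments from $\bu$ to $\bA\ba$ and from $-\bu$ to $-\bA\ba$, we get
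\[
H_{\ba}(\bw)\le H_{\ba}(\bu)\le Eh(\xi)\le H_{\ba}(-\bu)\le H_{\ba}(-\bw)=H_{\ba}(\bw).
\]
Equality holds throughout, so $\bu\in\mathcal U$ by \eqref{strict}. Since $\mathcal U=-\mathcal U$, the set $\mathcal U$ is also closed under passing to smaller points of $\mathcal E$. It contains $\bb0$, so Lemma \ref{chain}, applied to its indicator, gives $\mathcal U=\mathcal E$.

Now \eqref{limit} says that $\ba'\Y_{\bb0}\eqd\xi$ whenever $\ba'\bA\ba=1$. Hence every $\Y_{\bw}$ has law $E_{n-1}(\bb0,\bA,\phi)$, where $\phi(u^2)=Ee^{iu\xi}$. In particular all coordinates have the law of $\xi$. The same argument with another index omitted therefore gives the same $\phi$.
\end{proof}

We do not know whether Theorem \ref{mean} holds without integrability, or with an orthant order in place of the supermodular order. Table \ref{tab} summarizes this section.

\begin{table}[ht]
\centering\small
\caption{Families increasing in $\R$, in dimension $n\ge3$}\label{tab}
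\begin{tabular}{|l|l|c|l|}
\hline
Range of $\R$ & Link with $\R$ & Order & Conclusion\\
\hline
$\cC_n$ & covariance & lo, uo or sm & proper marginals elliptical\\
all $r_{ij}>\rho$ & covariance & lo & the same, if all $r_{ij}>\rho^*$\\
$\cC_n$ & (ii), finite mean & sm & proper marginals elliptical\\
$\cC_n$ & covariance & sm & $\X^{\R}$ need not be elliptical\\
\hline
\end{tabular}
\end{table}

\section{Applications and examples}

\subsection{Normal distributions and their scale mixtures}

\begin{corollary}
Let $n\ge3$, and let a correlation model on $\cC_n$ obey Slepian's inequality. If one of its members has two independent coordinates, then all proper marginals of all members are normal.
\end{corollary}

\begin{proof}
The generator in Theorem \ref{main} is continuous and satisfies $\phi(u+v)=\phi(u)\phi(v)$. As the variances are $1$, $\phi(u)=e^{-u/2}$.
\end{proof}

For sequences the gap left by Theorem \ref{sharp} closes. Let $\cC_\infty$ be the set of infinite matrices $\R$ with $\R_{[n]}\in\cC_n$ for every $n$.

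\begin{theorem}
For $\R\in\cC_\infty$, let $\X^{\R}$ be a centered random sequence with covariance $\R$. Suppose that its finite-dimensional laws are weakly continuous under entrywise convergence of $\R$. Then Slepian's inequality holds for all finite subvectors if and only if there is $W\ge0$ with $EW^2=1$ such that $\X^{\R}\eqd W\bb G^{\R}$ for all $\R$. Here $\bb G^{\R}$ is a centered Gaussian sequence with covariance $\R$, independent of $W$.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma \ref{direct}. Conversely, apply Theorem \ref{main} to the first $n$ coordinates of $\X^{\R\oplus\bI}$, $\R\in\cC_n$. The generator is determined by the first coordinate of $\X^{\bI}$, so it is the same for all $n$ and lies in every $\Psi_{n-1}$. Schoenberg's theorem provides $W$. For general $\R\in\cC_\infty$, use $\R_{[n]}\oplus\bI\to\R$.
\end{proof}

\subsection{Prescribed marginals and Spearman matrices}

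Theorem \ref{local} forces symmetric univariate marginals. Thus no trivariate correlation model with a standardized gamma, lognormal or Poisson marginal obeys Slepian's inequality, even if it is defined only for correlations close to $1$. For the symmetric beta marginals considered by Devroye and Letac (2015), we can determine the admissible dimensions exactly.

\begin{theorem}\label{beta}
Let $n\ge3$ and $\alpha>0$. There is a correlation model on $\cC_n$ that has standardized $\mathrm{Beta}(\alpha,\alpha)$ marginals and obeys Slepian's inequality if and only if $n\le2\alpha+1$.
\end{theorem}

\begin{proof}
Put $d=2\alpha+1$. The standardized marginal has fourth moment $m_4=3d/(d+2)$. Suppose the model exists, and let $\X=\X^{\bI}$. By Theorem \ref{main} each pair $(X_i,X_j)$ is rotation invariant, so $EX_i^2X_j^2=m_4/3$. As in Wang et al. (2019), we compare the second and fourth moments of the norm:
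\[
n^2=(E|\X|^2)^2\le E|\X|^4=n(n+2)m_4/3=n(n+2)d/(d+2).
\]
Hence $n\le d$.

Conversely, if $n<d$, take the density proportional to $(1-|\bx|^2)^{(d-n)/2-1}$ on the unit ball of $\mathbb R^n$. If $n=d$, take the uniform law on the unit sphere. In both cases each coordinate has density proportional to $(1-x^2)^{\alpha-1}$ on $(-1,1)$. After rescaling, Lemma \ref{direct} applies to the elliptical family with this generator.
\end{proof}

The Spearman matrix of a copula is its correlation matrix. Theorem \ref{beta} with $\alpha=1$, together with Example \ref{extwo} for $n=2$, gives the following.

\begin{corollary}
Let $n\ge2$. There are $n$-copulas $C_{\R}$, $\R\in\cC_n$, such that $C_{\R}$ has Spearman matrix $\R$ and $C_{\R}\le C_{\tR}$ whenever $\R\le\tR$, if and only if $n\le3$.
\end{corollary}

So for $4\le n\le9$ every correlation matrix is attained by a copula, but the copulas cannot be selected monotonically.

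\subsection{The role of the assumptions}

\begin{example}[Dimension two]\label{extwo}
Let $U$ be any symmetric variable of variance $1$. Mix the laws of $(U,U)$ and $(U,-U)$ with weights $(1+r)/2$ and $(1-r)/2$. This is a correlation model on $\cC_2$ that increases in the supermodular order. It is concentrated on two lines, so it is not elliptical.
\end{example}

\begin{example}[Matrices far from singular]
Fix $0<\varepsilon<1$. Let $\bb V$ have independent centered coordinates with variance $1$ and nonzero third moment. For $\R\succeq\varepsilon\bI$, add $\sqrt\varepsilon\,\bb V$ to an independent $N(\bb0,\R-\varepsilon\bI)$ vector. Conditioning on $\bb V$ shows that this correlation model increases in the supermodular order. Its marginals are skewed. So nearly singular matrices are needed in Theorems \ref{main} and \ref{local}.
\end{example}

\begin{example}[Small positive correlations]\label{exloc}
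Let $n\ge4$, let $g$ be a smooth probability density on $\mathbb R^n$ with compact support, and let $\gamma_{\R}$ be the $N(\bb0,\R)$ density. For $\R\in\cC_n$ with positive entries consider
\[
\gamma_{\R}-\varepsilon H(\R)\,\partial_1\partial_2\partial_3g,\qquad H(\R)=\Big(\frac12-\sum_{i<j}r_{ij}\Big)_+ .
\]
Where $H(\R)>0$, the eigenvalues of $\R$ lie in $[1/2,3/2]$. So these are probability densities for a small fixed $\varepsilon>0$, and their bivariate marginals are those of $\gamma_{\R}$. The integral of $\partial_1\partial_2\partial_3g$ over any lower orthant is nonnegative and $H$ is decreasing, so Slepian's inequality holds. When $H(\R)>0$, the first three coordinates are normal but not jointly normal, and hence not elliptical. Thus $\rho^*$ cannot be replaced by $\rho$ in Theorem \ref{local} when $\rho=0$ and $n\ge4$.
\end{example}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{rigid}]
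Let $\kappa_1,\dots,\kappa_N$ be the diagonal entries of $\bK(\bC)$. By (b),
\[
(\sqrt{\kappa_i}-\sqrt{\kappa_j})^2\le(\bb e_i-\bb e_j)'\bK(\bC)(\bb e_i-\bb e_j)\le2-2c_{ij}.
\]
Letting $c_{ij}\to1$ shows that all $\kappa_i$ have a common value $\kappa$.

Fix $\bC\in\cC_N$. For a singular correlation matrix $\bB$, let $\bK_{\bB}$ be a limit point of $\bK((1-t)\bC+t\bB)$ as $t\uparrow1$. Its diagonal entries equal $\kappa$, and $\bb O\preceq\bK_{\bB}\preceq\bB$. In particular $\bB\bz=\bb0$ implies $\bK_{\bB}\bz=\bb0$. By (c), $\bK_{\bB}\ge\bK(\bC)$ if $\bB\ge\bC$, and $\bK_{\bB}\le\bK(\bC)$ if $\bB\le\bC$. We use one matrix $\bB$ of each kind.

\medskip
\noindent\emph{Upper bound.} The numbers $\theta_{ij}=\arccos c_{ij}$ are the angles between $N$ linearly independent unit vectors. They satisfy the triangle inequality, strictly for three distinct indices. Put
\[
\tau_i=\tfrac12(\theta_{12}+\theta_{1i}-\theta_{2i}),\qquad\bu_i=(\cos\tau_i,\sin\tau_i)',\qquad\bB=(\bu_i'\bu_j).
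\]
Then $|\tau_i-\tau_j|\le\theta_{ij}$ and $0=\tau_1<\tau_3<\tau_2=\theta_{12}<\pi$. Hence $\bB\ge\bC$, $b_{12}=c_{12}$, and $\bu_3=a_1\bu_1+a_2\bu_2$ with $a_1,a_2>0$.

The vector $a_1\bb e_1+a_2\bb e_2-\bb e_3$ lies in the kernel of $\bB$, and therefore in the kernel of $\bb D=\bK_{\bB}-\kappa\bB$. Since $\bb D$ has zero diagonal,
\[
2a_1a_2d_{12}=(a_1\bb e_1+a_2\bb e_2)'\bb D(a_1\bb e_1+a_2\bb e_2)=\bb e_3'\bb D\bb e_3=0 .
\]
So $\bK(\bC)_{12}\le(\bK_{\bB})_{12}=\kappa c_{12}$. The matrix $\bC$ and the pair of indices were arbitrary, and thus
\begin{equation}\tag{A.1}\label{upper}
\bK(\bC)\le\kappa\bC\qquad\text{for all }\bC\in\cC_N .
\end{equation}

\noindent\emph{Lower bound.} Write $\bC=\left(\begin{smallmatrix}\bA&\bw\\ \bw'&1\end{smallmatrix}\right)$. Lemma \ref{pareto}, applied to $-\bw$, gives $\ba>\bb0$ with $\ba'\bA\ba=1$ and $-\bA\ba\le\bw$. Now let
\[
\bB=\begin{pmatrix}\bA&-\bA\ba\\-\ba'\bA&1\end{pmatrix},\qquad\bz=\begin{pmatrix}\ba\\1\end{pmatrix}.
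\]
Then $\bB$ is a singular correlation matrix, $\bB\le\bC$, $\bB\bz=\bb0$ and $\bz>\bb0$. Passing to the limit in \eqref{upper} shows that $\kappa\bB-\bK_{\bB}$ has nonnegative entries. As $\bz'(\kappa\bB-\bK_{\bB})\bz=0$, all these entries vanish. Since $N\ge3$, the entry $(1,2)$ belongs to the block $\bA$, and so
\[
\bK(\bC)_{12}\ge(\bK_{\bB})_{12}=\kappa b_{12}=\kappa c_{12}.
\]
The same holds for every pair of indices. Together with \eqref{upper}, this proves the lemma.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Block, H. W. and Sampson, A. R. (1988). Conditionally ordered distributions. \emph{J. Multivariate Anal.} 27, 91--104.
\item Chamberlain, G. (1983). A characterization of the distributions that imply mean-variance utility functions. \emph{J. Econom. Theory} 29, 185--201.
\item Das Gupta, S., Eaton, M. L., Olkin, I., Perlman, M. D., Savage, L. J. and Sobel, M. (1972). Inequalities on the probability content of convex regions for elliptically contoured distributions. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 2, 241--265.
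\item Devroye, L. and Letac, G. (2015). Copulas with prescribed correlation matrix. \emph{S\'eminaire de Probabilit\'es XLVII}, Springer, 585--601.
\item Joag-Dev, K., Perlman, M. D. and Pitt, L. D. (1983). Association of normal random variables and Slepian's inequality. \emph{Ann. Probab.} 11, 451--455.
\item Jogdeo, K. (1968). Characterizations of independence in certain families of bivariate and multivariate distributions. \emph{Ann. Math. Statist.} 39, 433--441.
\item Lehmann, E. L. (1966). Some concepts of dependence. \emph{Ann. Math. Statist.} 37, 1137--1153.
\item M\"uller, A. (2001). Stochastic ordering of multivariate normal distributions. \emph{Ann. Inst. Statist. Math.} 53, 567--575.
\item M\"uller, A. and Scarsini, M. (2000). Some remarks on the supermodular order. \emph{J. Multivariate Anal.} 73, 107--119.
\item Phillips, C. (2026). Two short proofs of incompatibility for correlation matrices. arXiv:2609.14610.
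\item Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.
\item Samorodnitsky, G. and Taqqu, M. S. (1994). L\'evy measures of infinitely divisible random vectors and Slepian inequalities. \emph{Ann. Probab.} 22, 1930--1956.
\item Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 811--841.
\item Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41, 463--501.
\item Vershik, A. M. (1964). Some characteristic properties of Gaussian stochastic processes. \emph{Theory Probab. Appl.} 9, 353--356.
\item Wang, B., Wang, R. and Wang, Y. (2019). Compatible matrices of Spearman's rank correlation. \emph{Statist. Probab. Lett.} 151, 67--72.
\item Wang, R. and Zhang, Z. (2026). The exact dimensional threshold for Spearman rank-correlation compatibility. arXiv:2609.16278.
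\item Yin, C. (2019). Stochastic orderings of multivariate elliptical distributions. arXiv:1910.07158.
\end{list}}

\end{document}
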